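# Near-Optimal Multihop Scheduling of Stochastic Traffic with Constant Link Capacity under a Small Relative Deadline Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic traffic with end-to-end deadlines is known to admit $(1-\epsilon)$-approximate online scheduling when every link carries $\Omega(\log(L/\epsilon)/\epsilon^2)$ packets per slot, where $L$ is the maximum route length. We show that the required capacity is governed by the ratio of route length to deadline slack. Suppose that buffers are unbounded and that packets may be delivered $s$ slots late, while the offline optimum must meet the original deadlines. For independent Bernoulli, binomial or Poisson arrivals with known, possibly time-varying rates, the capacity required in the worst network is
$$(2+o(1))\,\epsilon^{-2}\ln\frac{L}{s+1},$$
as $L/(s+1)\to\infty$ and then $\epsilon\to0$. Lateness $\delta L$ thus makes the requirement independent of the network. The upper bound is an online rounding theorem for arbitrary fractional schedules. Its algorithm is local for Poisson traffic. Otherwise it is centralized, and we do not bound its running time.

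For stationary traffic over long horizons, it is enough to stretch each packet's own deadline by a factor $1+\delta$. A local algorithm then needs capacity $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ for Poisson arrivals, and a factor $1/\epsilon$ more for Bernoulli or binomial arrivals. The main tool is a link rule that obeys a hard capacity and yet maps independent Poisson batches to independent Poisson batches, with a mean wait exponentially small in the capacity.

## 1 Introduction

Remote control, interactive video and other real-time applications need packets to cross several links before a deadline. A scheduler must decide online which packets to admit, which routes they take, and when they use each link. If capacities need only hold on average, the problem reduces to a linear program [2]. The difficulty lies in respecting them in every slot.

Tsanikidis and Ghaderi [1] asked whether stochastic traffic can be scheduled, at finite capacities, with an approximation ratio that does not depend on the network. They round the linear program at random and drop any packet that meets a full link. This achieves ratio $1-3\epsilon$ when every capacity is at least $2(\frac{1+\epsilon}{\epsilon})^2\log(L/\epsilon)$. The ratio is free of $L$, but the capacity is not. At any fixed capacity, the guarantee disappears as routes grow.

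The logarithm pays for the demand that a packet never be blocked. Yet a packet on a long route can often afford to take one percent longer. This raises the question: *how much capacity is needed when deadlines have a small relative slack?*

Letting blocked packets wait destroys the independence on which the analysis in [1] rests. Packets delayed together can collide again downstream, and a long route meets many such events. We overcome this with a way of waiting that preserves independence exactly. It yields a capacity requirement that depends only on the relative slack, and we prove that the leading constant is optimal.

### 1.1 Related Work

**Multihop networks with deadlines.** Singh and Kumar [2] obtain optimality as capacities and rates grow to infinity, and [1] gives the finite bound above. For unweighted worst-case traffic, ratio $\Omega(1/\log L)$ is achievable when capacities are $\Omega(\log L)$ [3–5]. Jones and Modiano [6] treat deterministic fluid arrivals under interference. These works allow no lateness.

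**Packet routing.** Leighton, Maggs and Rao [7] schedule a known set of packets in time $O(\text{congestion}+\text{dilation})$, and we borrow their random initial delays. Such schedules can be maintained as paths are added and removed [8], and there are analogues for sessions of fixed rate [9]. These results lose a constant factor in delay, whereas we can afford only a factor $1+\delta$.

**Product-form networks.** Preemptive last-come-first-served queues preserve Poisson traffic [10]. Slotted networks can emulate them, using dummy packets to make the input Poisson. This gives mean delay $O(1/(1-\rho))$ per hop at load $\rho$ [11–13], and it is the closest earlier technique. However, it needs time-invariant rates. Also, such a server of rate $C$ holds a packet for $1/((1-\rho)C)$ slots on average, which leads to a capacity polynomial in $1/\delta$. Our rule applies the same discipline to overflow events rather than to packets. Its invariance proof uses the idea behind Burke's theorem for the box-ball system [14].

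**Lower bounds.** Logarithmic capacity lower bounds are known for online linear programs [15], where requests can neither wait nor change route. Our lower bound counts waiting patterns in a random network, as Rothvoß does for static routing [16].

### 1.2 Contributions

**Constant capacity for stationary traffic.** With known rates and deadlines stretched by $1+\delta$, a local algorithm is near-optimal over long horizons at a capacity depending only on $\epsilon$ and $\delta$. On unit-capacity links its ratio is $\Omega(\delta)$ (Theorem 1).

**Online rounding of any fractional schedule.** With a common lateness allowance $s$, every packet keeps almost all of its fractional value at a capacity logarithmic in $L/(s+1)$ (Theorem 2). This covers time-varying rates. A second bound holds at every capacity. With lateness $\delta L$, it gives ratio $\Omega(\delta/\log L)$ on unit-capacity links, for unweighted traffic from an oblivious adversary.

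**A matching lower bound.** The leading constant $2$ is optimal uniformly in $s$, including when $s$ is a small fixed fraction of an arbitrarily large $L$ (Theorem 3).

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. The Poisson distribution with mean $\mu$ is $\mathrm{Poi}(\mu)$.

## 2 Model and Definitions

The network is a directed graph. Time is slotted, and link $\ell$ transmits at most $C_\ell$ packets per slot. Let $C_{\min}=\min_\ell C_\ell$. A packet crosses at most one link per slot and may wait at any node. As in [1], buffers are unbounded.

A packet $p$ has an arrival slot $t_p\in[T]$, distinct source and destination nodes, a weight $w_p$, and a deadline $d_p\le d_{\max}$.

**Definition 1.** A *route-schedule* $k$ for $p$ is a simple source–destination path of $h_k$ links, together with a slot $t_{k\ell}$ for each of its links. These slots increase strictly along the path and lie in $\{t_p,\dots,t_p+d_p-1\}$.

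Let $L$ bound all $h_k$. Our upper bounds also hold if each packet is restricted to a given family of paths. Our lower bound allows all paths, as in [1].

We consider three traffic models.

- **Bernoulli.** Each packet $p$ in a known finite set arrives independently with known probability $q_p$. This includes binomial arrival counts.
- **Poisson.** Each such $p$ arrives independently in $\mathrm{Poi}(q_p)$ copies.
- **Worst-case.** An oblivious adversary fixes the packets, which are revealed on arrival. We set $q_p=1$.

Bernoulli or Poisson traffic is *stationary* if every slot offers the same packet types $j$, with parameters $(q_j,w_j,d_j)$.

**Definition 2.** A *fractional schedule* is a deterministic collection $x_{pk}\ge0$ such that
$$x_p:=\sum_kx_{pk}\le q_p\quad\forall p,\qquad\sum_{(p,k):\,t_{k\ell}=t}x_{pk}\le C_\ell\quad\forall\ell,t.\tag{1}$$
An online algorithm need not learn $(x_{pk})_k$ before slot $t_p$.

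**Definition 3.** Let OPT be the largest weight deliverable offline within the original deadlines. An algorithm is a *$\gamma$-approximation with lateness $s$* if the expected weight it delivers at most $s$ slots late is at least $\gamma\,\mathbb E[\mathrm{OPT}]$.

## 3 Algorithms and Main Results

### 3.1 The Stack Rule

Both algorithms move *tokens*. A token carries one packet or is empty.

Fix a load $\rho\in(0,1)$. For a link of capacity $C$, put
$$\mu=\rho C,\qquad f=\lfloor\mu\rfloor,\qquad g=C-f,\qquad J(a)=\lceil(a-C)/g\rceil\quad(a>C).$$
The link keeps a stack of *bundles* of tokens. A token that has been *transmitted* stays at the head of the link until it is *released*. In each slot the link receives a batch of $a$ tokens and acts as follows.

- **Push, if $a>C$.** Transmit and release $f$ tokens chosen uniformly. Put the other $a-f$ on top of the stack, as a bundle with counter $J(a)$. Transmit $g$ of them.
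- **Serve, if $a=f$ and the stack is nonempty.** Transmit and release the batch. Transmit $g$ more tokens of the top bundle, or all that remain, and decrease its counter. If the counter reaches zero, remove the bundle and release it.
- **Pass, otherwise.** Transmit and release the batch.

At most $C$ tokens are transmitted per slot. A bundle with counter $i$ has at most $ig$ untransmitted tokens, so only transmitted tokens are released.

For example, let $C=3$ and $f=1$. Batches of sizes $5,2,1$ produce transmissions $3,2,3$ and releases $1,2,5$. The rule has exchanged a large batch with a later small one.

The *shape* of a stack lists, for each bundle, the size $a$ of the batch that created it and its counter $i\in[J(a)]$. Let $\psi$ be the $\mathrm{Poi}(\mu)$ mass function, and define
$$\theta(a)=\frac{\psi(a)}{\psi(f)},\qquad\Theta=\sum_{a>C}J(a)\theta(a),\qquad\pi(\sigma)=(1-\Theta)\prod_{(a,i)\in\sigma}\theta(a).$$
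Our parameters will ensure $\Theta<1$. Then $\pi$ is a distribution on shapes, with a geometric number of i.i.d. bundles. We write $\pi\otimes\nu$ for the law of a stack whose shape has law $\pi$ and whose tokens have i.i.d. labels from $\nu$.

### 3.2 Algorithm 1: Stack Forwarding

A *stream* is a pair $c=(p,k)$ with a mass $m_c\ge0$ and an integer width $b_c\ge1$. Its rate is $r_c=m_c/b_c$. It is *active* at a link $\ell$ of $k$ in the slots $t_{k\ell}\le t<t_{k\ell}+b_c$. We require
$$\sum_{c\text{ active at }(\ell,t)}r_c\le\mu_\ell:=\rho C_\ell\qquad\forall\ell,t.\tag{2}$$
The label distribution $\nu_{\ell t}$ gives probability $r_c/\mu_\ell$ to each active stream, and the rest to a *blank* label.

A token outside the stacks is *traveling*. It has a label $(p,k)$ and an offset $u\in\{0,\dots,b_c-1\}$, and it is due at link $\ell$ in slot $t_{k\ell}+u$.

> **Algorithm 1 (Stack Forwarding).** Start each link with an independent stack of shape law $\pi_\ell$, made of empty blank tokens. In each slot $t$:
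>
> 1. **Inject.** For each stream $c=(p,k)$ with $t_p=t$ and each offset, create an independent $\mathrm{Poi}(r_c)$ number of tokens. Lemma 4 generates them from the arriving packets.
> 2. **Refresh.** Independently for each stored token, keep its label $c$ with probability $\min\{1,\nu_{\ell t}(c)/\nu_{\ell,t-1}(c)\}$. Otherwise drop its packet, if any, and draw a new label in proportion to $(\nu_{\ell t}-\nu_{\ell,t-1})^+$.
> 3. **Forward.** At each link, form a batch from the tokens due and $\mathrm{Poi}(\mu_\ell\nu_{\ell t}(\text{blank}))$ new blank tokens. Apply the stack rule. A released token with label $(p,k)$ travels on with offset $t-t_{k\ell}$. Released blanks vanish.

A stored token keeps a stream label exactly as long as that stream is active. The algorithm is local: a link needs only its own tokens and the rates of its active streams.

For stationary traffic we obtain the streams from the linear program
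$$\max\sum_{j,P}w_jx_{jP}\quad\text{s.t.}\quad\sum_Px_{jP}\le q_j,\quad\sum_{j,\,P\ni\ell}x_{jP}\le C_\ell,\quad x\ge0,\tag{3}$$
where $P$ ranges over the paths of type $j$ with at most $d_j$ links. When all paths are allowed, the flow formulation of [1] solves (3) in polynomial time.

**Theorem 1.** *Let traffic be stationary, $\delta\in(0,1]$, $\epsilon\in(0,1/3)$, and $C_0=\lceil2\epsilon^{-2}\ln\frac4{\delta\epsilon^2}\rceil$. Algorithm 1 can be configured so that a packet delivered over $h\le d_p$ links takes at most $(1+\delta)h$ slots, and the expected delivered weight is at least $\gamma\frac T{T+d_{\max}}\mathbb E[\mathrm{OPT}]$, where:*

*(a) $\gamma=1-\epsilon-\epsilon^2$ for Poisson traffic, if $C_{\min}\ge C_0$;*

*(b) $\gamma=1-3\epsilon$ for Bernoulli traffic, if $C_{\min}\ge\lceil1/\epsilon\rceil C_0$;*

*(c) $\gamma=\frac19(\delta/8)^{1/C_{\min}}$ for either model and every $C_{\min}\ge1$.*

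### 3.3 Algorithm 2: Conditioned Stack Forwarding

The extra factor $1/\epsilon$ in Theorem 1(b) arises because a packet needs exactly one token, rather than a Poisson number. For a common lateness allowance $s$, we can remove this factor by conditioning.

Given a fractional schedule, use masses $m_{pk}=\rho x_{pk}$ and the common width $b=s+1$. Averaging (1) over $b$ slots gives (2).

A token with label $(p,k)$ is *owned* by $p$. A configuration of stacks is *valid* if no packet owns two stored tokens. Let $\mathcal G_t$ be the law $\prod_\ell\pi_\ell\otimes\nu_{\ell t}$ conditioned on validity. To *place* a token for $p$ means to give it label $(p,k)$ and offset $u$ with probability $r_{pk}$ for each $(k,u)$, and otherwise to leave it *idle*.

> **Algorithm 2 (Conditioned Stack Forwarding).** Start as in Algorithm 1. In each slot $t$:
>
> 1. **Inject.** Each $p$ with $t_p=t$ gets one token. If $p$ arrives, load it on this token with label $(p,k)$ and offset $u$ with probability $r_{pk}/q_p$. In all other cases the token is idle.
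> 2. **Refresh.** Replace the stack configuration $S$ by $S'$, using the coupling of $\mathcal G_{t-1}$ and $\mathcal G_t$ in Lemma 5. Wherever $S_\ell\ne S'_\ell$, drop every packet that owns a token in either stack. If $p$ is stored only in $S'$, delete its traveling or idle token. If $p$ is stored only in $S$, place a new empty token for it.
> 3. **Forward** as in Algorithm 1.

Empty tokens are only simulated, so they can be placed anywhere.

**Theorem 2.** *Let $x$ be a fractional schedule, $s\ge0$ an integer, $\Gamma=\max\{1,L/(s+1)\}$, and $\epsilon\in(0,1/3)$. In each of the three traffic models, an online algorithm delivers in expectation at least $\gamma x_p$ copies of every packet $p$, at most $s$ slots late, where:*

*(a) $\gamma=1-\epsilon-\epsilon^2$, if $C_{\min}\ge2\epsilon^{-2}\ln(140\,\Gamma/\epsilon^5)$;*

*(b) $\gamma=\frac19(8\Gamma)^{-1/C_{\min}}$, for every $C_{\min}\ge1$.*

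*Part (a) uses Algorithm 2 for Bernoulli and worst-case traffic. All other cases use Algorithm 1.*

**Corollary 1.** *For Bernoulli or Poisson traffic with known, possibly time-varying rates, and every horizon, Theorem 2 gives a $\gamma$-approximation with lateness $s$.*

Indeed, the expected decisions of the offline optimum satisfy (1), as in [1, Lemma 1]. It therefore suffices to round a fractional schedule of maximum weight.

**Corollary 2.** *For worst-case traffic with weights in a known range $[1,w]$, there is an online algorithm with lateness $s$ and approximation ratio*
$$\frac{(8\Gamma)^{-1/C_{\min}}}{9\,(1+2\ln(1+Lw))}.$$

The proof is in Appendix A.2.

### 3.4 A Matching Lower Bound

**Theorem 3.** *For every $\eta\in(0,1)$ and all sufficiently small $\epsilon>0$, there is a $\Gamma_0$ with the following property. Whenever $\Gamma=L/(s+1)\ge\Gamma_0$, there is an instance such that:*

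- *every directed path has at most $L$ links, and every capacity is $\lceil(2-\eta)\epsilon^{-2}\ln\Gamma\rceil$;*
- *traffic is stationary with unit weights, and can be chosen Bernoulli or Poisson;*
- *for all large $T$, no online algorithm is a $(1-\epsilon)$-approximation with lateness $s$.*

**Remark 1.** Let $C^\star$ be the least value of $C_{\min}$ that guarantees an online $(1-\epsilon)$-approximation with lateness $s$, for all stochastic instances with routes of at most $L$ links. Theorem 3 and Corollary 1, the latter applied with $\epsilon-\epsilon^2$, give
$$C^\star=(2+o(1))\,\epsilon^{-2}\ln\Gamma$$
as $\Gamma\to\infty$ and then $\epsilon\to0$, uniformly in $s$. Taking $s=\lfloor\delta L\rfloor$ with $L\ge1/\delta$ shows that Theorem 1(a) is sharp in the same sense.

## 4 Proofs of Main Theorems

### 4.1 Proof of Theorem 1 for Algorithm 1

The proof has four steps. We analyze one link, extend the analysis to the network, load packets on tokens, and compare with OPT.

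**Step 1.** The stack rule preserves Poisson traffic.

**Lemma 1.** *Suppose $\Theta<1$ and the stack has law $\pi\otimes\nu$. Suppose the batch is independent of the stack and has independent $\mathrm{Poi}(\mu\nu(c))$ numbers of tokens of each label $c$. Then the new stack and the released tokens have this same joint law.*

*Proof.* First ignore labels. The rule maps a shape and batch size $(\sigma,a)$ to a new shape and release count $(\sigma',a')$. Every $(\sigma',a')$ has exactly one preimage:

- If $a'>C$, then $a=f$ and $\sigma$ is $\sigma'$ with the bundle $(a',1)$ on top.
- If $a'=f$ and the top of $\sigma'$ is $(a_0,J(a_0))$, that bundle was just pushed and $a=a_0$.
- If $a'=f$ and the top is $(a_0,i)$ with $i<J(a_0)$, its counter was $i+1$ and $a=f$.
- Otherwise $(\sigma,a)=(\sigma',a')$.

Since $\theta(a)\psi(f)=\psi(a)$, in each case $\pi(\sigma)\psi(a)=\pi(\sigma')\psi(a')$. Hence $\pi\times\psi$ is preserved.

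Given $(\sigma,a)$, the stored tokens and the randomly ordered batch have i.i.d. labels. The rule moves tokens without reading labels, so the labels are also i.i.d. given $(\sigma',a')$. Poisson splitting completes the proof. ∎

The stack is also small. Define
$$Q(C)=(\rho e^{1-\rho})^C,\qquad M_i=\sum_{a>C}J(a)(a-f)^i\theta(a).$$
The function $Q$ decreases in $C$. For $\rho=1-\epsilon$,
$$Q(C)\le\exp(-\epsilon^2C/2-\epsilon^3C/3).\tag{4}$$

**Lemma 2.** *Let $Q=Q(C)$.*

*(i) If $Q\le(1-\rho)/2$, then $\Theta<1$ and the mean number of stored tokens under $\pi$ is at most $4\mu Q$.*

*(ii) If $CQ\le1/11$, then $\Theta\le1/10$ and $M_2\le10\mu CQ$.*

The computation is in Appendix A.1.

**Step 2.** The whole network has a product law in every slot.

**Lemma 3.** *Assume (2) and $Q:=Q(C_{\min})\le(1-\rho)/2$. Among the tokens injected for a stream $c=(p,k)$, the expected number that fail to finish within $b_c-1$ slots of schedule $k$ is at most $4Qh_kr_c$.*

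*Proof.* Let $N_{cu}$ count the traveling tokens with label $c$ and offset $u$. For the analysis, count injected tokens from time $0$, and keep counting tokens that have finished. Let $\mathcal P_t$ be the law under which all counts and stacks are independent, with $N_{cu}\sim\mathrm{Poi}(r_c)$ and stack laws $\pi_\ell\otimes\nu_{\ell t}$.

We claim that the state after slot $t$ has law $\mathcal P_t$. This holds at $t=0$. The refresh step changes each label law from $\nu_{\ell,t-1}$ to $\nu_{\ell t}$, independently, so it maps $\mathcal P_{t-1}$ to $\mathcal P_t$.

In the forward step, link $\ell$ reads one count $N_{c,\,t-t_{k\ell}}$ for each active stream $c$. It replaces this count by the number of released tokens with label $c$. A pair $(c,u)$ is due at no more than one link per slot, so different links use disjoint coordinates. By Lemma 1, the step preserves $\mathcal P_t$. This proves the claim.

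An injected token fails only if it is stored at some link $\ell$ at the end of its stream's last active slot there. By the claim and Lemma 2(i), the expected number of stored tokens with label $c$ at that moment is at most $4\mu_\ell Q\cdot r_c/\mu_\ell$. Summing over the $h_k$ links gives the bound. ∎

The stream injects $b_cr_c$ tokens on average, so it loses a fraction of at most $4Qh_k/b_c$. This is why only the ratio of route length to slack matters.

**Step 3.** We next load the packets. Split each link into $K\le C_{\min}$ *lanes* of capacity $\lfloor C_\ell/K\rfloor$. Run a separate copy of Algorithm 1 on each lane index.

**Lemma 4.** *Suppose that $x_p\le q_p$, that $h_k/b_{pk}\le\Gamma$, and that the sum of $x_{pk}/b_{pk}$ over the streams active at any $(\ell,t)$ is at most $C_\ell$. Let $Q=Q(\lfloor C_{\min}/K\rfloor)\le(1-\rho)/2$. Let $\rho'$ satisfy $\rho'C_\ell/K\le\rho\lfloor C_\ell/K\rfloor$ for all $\ell$. For Bernoulli or worst-case traffic, each $p$ can be delivered with probability at least*
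$$\rho'\Big(1-\frac{\rho'}{2K}-4\Gamma Q\Big)x_p.$$
*For Poisson traffic and $K=1$, the expected number delivered is at least $\rho(1-4\Gamma Q)x_p$.*

*Proof.* For Poisson traffic, use masses $\rho x_{pk}$. Load each arriving copy on a token with label $(p,k)$ and offset $u$ with probability $r_{pk}/q_p$. The injected counts are independent and Poisson, so Lemma 3 applies.

Otherwise use masses $\rho'x_{pk}/K$ in every lane. They satisfy (2) for the lane capacities. Put $m=\rho'x_p/K$. On arrival, $p$ chooses a uniform lane and is admitted with probability $K(1-e^{-m})/q_p\le1$. If admitted, it creates a number of tokens distributed as $\mathrm{Poi}(m)$ conditioned to be positive, and it rides on the first. Each token independently gets label $(p,k)$ with probability $x_{pk}/x_p$, and a uniform offset.

In a fixed lane, $p$ creates exactly $\mathrm{Poi}(m)$ tokens, independently of other packets. Thus Lemma 3 applies to that lane, which delivers $p$ with probability at least
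$$1-e^{-m}-4\Gamma Qm\ge m(1-m/2-4\Gamma Q).$$
These events are disjoint for different lanes, so their probabilities add. ∎

**Step 4.** The offline optimum uses each link in at most $T+d_{\max}$ slots. Its expected path counts, divided by $T+d_{\max}$, are therefore feasible for (3). So $\mathbb E[\mathrm{OPT}]$ is at most $T+d_{\max}$ times the value of (3).

Take an optimal solution of (3). For each $j$, $P$ and $t\in[T]$, assign the value $x_{jP}$ to the route-schedule that starts at $t$ and never waits. Give it width $b=\lfloor\delta h\rfloor+1$, where $h$ is the length of $P$. For fixed $(j,P)$, at most $b$ of these streams are active at a link at once. Hence Lemma 4 applies with $\Gamma=1/\delta$, and deliveries take at most $h+\lfloor\delta h\rfloor$ slots.

For (a), take $\rho=1-\epsilon$. By (4), $4\Gamma Q\le\epsilon^2$.

For (b), take the same $\rho$, with $K=\lceil1/\epsilon\rceil$ and $\rho'=\rho(1-\epsilon^2)$. This is allowed because $C_\ell/K\ge C_0\ge\epsilon^{-2}$. The factor in Lemma 4 is at least $(1-\epsilon)(1-\epsilon^2)(1-\epsilon/2-\epsilon^2)\ge1-3\epsilon$.

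For (c), take $K=1$ and $\rho=\rho'=e^{-1}(8\Gamma)^{-1/C_{\min}}$. Then $Q\le1/(8\Gamma)$, and the factor is at least $\rho(\frac12-\frac1{2e})\ge\frac19(8\Gamma)^{-1/C_{\min}}$.

In all three cases $Q\le(1-\rho)/2$. ∎

### 4.2 Proof of Theorem 2 for Algorithm 2

Part (b) and the Poisson case of (a) follow from Lemma 4, with width $s+1$ and the choices in Step 4.

For the remaining case, take $\rho=1-\epsilon$. By (4) and $Ce^{-\epsilon^3C/3}\le3/(e\epsilon^3)$, every link satisfies $C_\ell Q(C_\ell)\le\epsilon^2/(120\Gamma)$. Lemma 2(ii) then gives, at every link,
$$\Theta\le\frac1{10},\qquad\frac{2M_2}{\mu}\le A:=\frac{\epsilon^2}{6\Gamma}\le\frac16.\tag{5}$$

**Step 1.** We identify the law of the state. Extend $\mathcal P_t$ by giving each $p$ an independent $\mathrm{Poi}(1-\rho x_p)$ number of idle tokens. Let $\mathcal P_t^*$ be this law conditioned on every packet owning exactly one token.

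Under $\mathcal P_t$, the number of unstored tokens of $p$ is $\mathrm{Poi}(1)$, which takes the values $0$ and $1$ with equal probability. So under $\mathcal P_t^*$ the stacks have law $\mathcal G_t$. Given the stacks, the tokens of the remaining packets are placed independently.

The initial state of Algorithm 2 has law $\mathcal P_0^*$, again counting injected tokens from time $0$. By the description just given, the refresh step maps $\mathcal P^*_{t-1}$ to $\mathcal P_t^*$. The forward step preserves $\mathcal P_t$ and conserves the number of tokens of each owner. It therefore preserves $\mathcal P_t^*$.

**Step 2.** We construct the coupling by Dobrushin's comparison method [17]. Fix $t$. Let $z_{\ell p}$ be the total rate of the streams of $p$ that are active at $\ell$ in slot $t-1$ or $t$. Let $z'_{\ell p}$ be the total rate of those active in exactly one of these slots.

**Lemma 5.** *There is a coupling $(S,S')$ of $\mathcal G_{t-1}$ and $\mathcal G_t$, determined by the streams active in these two slots, such that for all $\ell$ and $p$,*
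$$\xi_{\ell p}:=\Pr[S_\ell\ne S'_\ell\text{ and }p\text{ owns a token in one of them}]\le A\,(z'_{\ell p}+2z_{\ell p}/b).$$

*Proof.* By (1), the streams that start at $(\ell,t)$ have total rate at most $\mu_\ell/b$, and so do those that have just ended. Hence a maximal coupling of $\nu_{\ell,t-1}$ and $\nu_{\ell t}$ gives different labels with probability at most $1/b$. It always matches a stream that is active in both slots.

A *proposal* at $\ell$ is a pair of stacks with a common shape drawn from $\pi_\ell$. Its tokens have i.i.d. label pairs from this maximal coupling.

Define a Markov chain on pairs of valid configurations. Choose a uniform link $\ell$, and draw independent proposals until the first empty one. Each configuration replaces its stack at $\ell$ by the first of its proposed stacks that keeps it valid. The empty stack always does.

For each configuration, this is rejection sampling from the conditional law at $\ell$. So the chain preserves the marginals $\mathcal G_{t-1}$ and $\mathcal G_t$. Start it from any coupling of them. The state space is countable and the marginals are fixed, so the time-averaged laws are tight. Any limit point is a stationary coupling, and we use one. By stationarity, $\xi_{\ell p}$ equals the probability of its defining event just after an update at $\ell$.

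Let $Y$ and $N$ be the total numbers of tokens and bundles proposed in this update. A first bundle appears with probability $\Theta$. After any bundle, another appears with probability $1-(1-\Theta)^2\le2\Theta$. Thus
$$\mathbb E[N^2]\le\sum_{n\ge1}(2n-1)\Theta(2\Theta)^{n-1}=\frac{\Theta(1+2\Theta)}{(1-2\Theta)^2}\le2\Theta.$$
Bundle sizes are i.i.d., independent of $N$, with second moment $M_2/\Theta$. By (5), $\mathbb E[Y^2]\le2M_2\le A\mu_\ell$.

Let $\mathcal D$ be the set of packets that, before the update, own a token at a link where the configurations differ. Put $\Delta=\max_p\Pr[p\in\mathcal D]$. Call a proposed token *disruptive* if its two labels differ or its owner lies in $\mathcal D$. If no token is disruptive, each proposal consists of two equal stacks and is valid for both configurations or for neither. The update then makes $S_\ell=S'_\ell$.

The event defining $\xi_{\ell p}$ thus needs a disruptive token, and a token with a label of $p$. Given $Y$, the label pairs are i.i.d. and independent of $\mathcal D$. One given token has both properties with probability at most $(z'_{\ell p}+z_{\ell p}\Delta)/\mu_\ell$. A given ordered pair of distinct tokens has them with probability at most $(1/b+\Delta)z_{\ell p}/\mu_\ell$. A union bound yields
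$$\xi_{\ell p}\le A\big(z'_{\ell p}+z_{\ell p}(1/b+\Delta)\big).\tag{6}$$

A route-schedule uses at most one link per slot. Hence $\sum_\ell z'_{\ell p}\le2/b$ and $\sum_\ell z_{\ell p}\le(b+1)/b\le2$. Since $\Pr[p\in\mathcal D]\le\sum_\ell\xi_{\ell p}$, summing (6) gives $\Delta\le A(4/b+2\Delta)$. As $A\le1/6$, we get $\Delta\le1/b$. Substituting into (6) proves the lemma. ∎

**Step 3.** Packet $p$ is loaded with probability $\rho x_p$. Stored stream labels are always active, so a loaded packet that is never dropped finishes at most $b-1=s$ slots late.

Sum Lemma 5 over all links and slots. Each link of a stream $(p,k)$ contributes $r_{pk}$ to $z'$ in two slots, and to $z$ in $b+1$ slots. The probability that $p$ is dropped is therefore at most
$$A\sum_kh_kr_{pk}\Big(2+\frac{2(b+1)}b\Big)\le6A\Gamma\rho x_p=\epsilon^2\rho x_p.$$
So $p$ is delivered with probability at least $(1-\epsilon)(1-\epsilon^2)x_p$. ∎

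### 4.3 Proof of Theorem 3

The instance has *early* packets, which must be selected at a bottleneck, and *late* packets, which arrive afterwards. The offline optimum selects early packets that fit into the gaps left by late ones. An online algorithm cannot, and there are too few waiting patterns to repair the resulting collisions.

Let $C$ be the stated capacity, and put
$$b=s+1,\quad h=\lfloor L/5\rfloor,\quad B=b\lceil\epsilon^{-2}\rceil,\quad R=2Ce^b,$$
$$\kappa=4\epsilon,\quad\alpha=4\sqrt\epsilon,\quad\epsilon'=(1+\alpha)\epsilon,\quad\sigma_1=\lceil6C\epsilon^{-2h-2}\rceil.$$
Then $\Gamma b/6\le h\le\Gamma b/5$. We use two further integers, $n$ and $\sigma_2$. In this proof, $o(\cdot)$ refers to letting $n\to\infty$ and then $\sigma_2\to\infty$.

**Step 1: a random network.** Layer $0$ has $\lfloor\kappa n\rfloor$ disjoint *shared* links. Layers $1,\dots,h$ have $n$ each. There are two kinds of packet types.

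- There are $\sigma_1n$ early types, each of rate $1/2$. Each picks an independent uniform link in every layer.
- There are $\sigma_2n$ late types, each of rate $R/\sigma_2$. Each does the same in layers $1,\dots,h$.

Each type joins its consecutive shared links by private paths. These have $B+b$ links after layer $0$, and two links elsewhere. Single private links attach its private source and destination. Its deadline is the length of its route. Every directed path has at most $3h+B+b+1\le L$ links.

Almost every type has a unique route. A second route for type $j$ must contain a maximal stretch of private paths of other types, starting and ending on links of $j$. Split this stretch into $r\le h$ maximal runs of one type. There are $O(n^r)$ choices for the runs. They require $r+1$ coincidences of links in distinct layers, which have probability $O(n^{-r-1})$. So types with a second route generate $O(1)$ packets per slot in expectation, as $n\to\infty$.

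The *nominal slot* of a packet is the slot in which it would cross layer $1$ without waiting. Packets with different nominal slots never meet unless one of them waits.

**Step 2: the offline optimum.** Fix a nominal slot, and average over the network and the arrivals. Scan one packet from each arriving late type. Accept it if none of its shared links is full, and stop after $(1-\kappa)Cn$ acceptances.

In each layer, an accepted packet takes a uniform non-full link. This is equivalent to throwing balls into $n$ bins and discarding those that land in a full bin. After $(1-\kappa/2)Cn$ throws, the number landing in a bin is asymptotically $Z\sim\mathrm{Poi}((1-2\epsilon)C)$. The Chernoff bound gives
$$\Pr[Z\ge C]\le e^{-2\epsilon^2C}\le\Gamma^{-2},\qquad\mathbb E(Z-C)^+\le C\Gamma^{-2}<\kappa C/2.$$
With probability $1-o(1)$, the first $(1-\kappa)Cn$ retained balls therefore fill fewer than $n/\Gamma$ bins in every layer. While this holds, a scanned packet is accepted with probability at least $(1-1/\Gamma)^h\ge e^{-b}$. Since $(2-o(1))Ce^bn$ late types arrive, the target is reached with probability $1-o(1)$.

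Now scan the early types in the same way, stopping after $(\kappa-\epsilon^2)Cn$ acceptances. Throughout, at least an $\epsilon^2$ fraction of each layer is non-full. Each scan therefore succeeds with probability at least $\epsilon^{2h+2}$. With probability $1-o(1)$, at least $\sigma_1n/3$ early types arrive and this target is reached too.

No accepted packet waits. So the optimum delivers at least
$$(1-\epsilon^2-o(1))\,Cn\tag{7}$$
packets per nominal slot in expectation.

**Step 3: a fixed selection of early packets.** Consider a block of $B$ consecutive nominal slots. Its deliverable packets cross each layer within $B+s$ slots. So at most $M=Cn(B+s)$ of them are delivered.

Let $V$ be the multiset of the block's early packets that cross layer $0$ in time to be deliverable. Then $|V|\le\kappa M$. Because of the long private paths, $V$ is determined before the block's first late packet arrives. Given the network, it is independent of the block's late arrivals. Each element of $V$ is specified by a type and a nominal slot, so the number of possible $V$ is at most
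$$\binom{\sigma_1nB+M}{M}\le(e(\sigma_1+1))^M.\tag{8}$$

Fix $V$ and all early routes. Also fix at most $2RBn$ late packets of distinct types, with their nominal slots, and leave their routes random.

A *timetable* selects between $(1-\epsilon')M$ and $M$ of these early and late packets. It gives each a nondecreasing sequence of $h$ cumulative waits in $\{0,\dots,s\}$, one for each of layers $1,\dots,h$. It is *feasible* if it overloads no link in these layers. We claim that
$$\Pr[\text{some timetable is feasible}]\le e^{-M}.\tag{9}$$

There are at most $(4e^b+1)M$ available packets, and $\binom{h+s}s\le(e\Gamma)^b$ waiting sequences. For large $\Gamma$, the number of timetables is at most
$$\big(e(4e^b+1)(e\Gamma)^b\big)^M\le\Gamma^{2bM}.$$

Fix a timetable and a layer. For each of the layer's $B+s$ slots, let $xn$ and $yn$ be the numbers of late and early packets crossing it. We may assume that always $x+y\le C$ and that no link carries more than $C$ early packets, since otherwise the timetable is infeasible.

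Averaged over slots, $C-x-y\le\epsilon'C$ and $y\le\kappa C$. By Markov's inequality, at least a fraction $\frac\alpha{1+\alpha}-\frac\kappa\alpha\ge\frac\alpha4$ of the slots satisfy
$$C-x-y\le(1+\alpha)\epsilon'C\qquad\text{and}\qquad y\le\alpha C.$$
In such a slot $x\ge(1-2\alpha)C$, and at least $n/(C+1)$ links carry more than $y-1$ early packets. Any of these links overflows if it receives $v=\lceil x+(1+\alpha)\epsilon'C+1\rceil$ late packets.

The late load of a link is $\mathrm{Bin}(xn,1/n)$. Its distance from $\mathrm{Poi}(x)$ tends to zero uniformly in $x\le C$. Stirling's formula gives
$$\Pr[\mathrm{Poi}(x)=v]\ge\frac{e^{-(v-x)^2/(2x)}}{e\sqrt v},\qquad\frac{(v-x)^2}{2x}\le(1+O(\alpha))\frac{\epsilon^2C}2+O(1).$$
For small $\epsilon$, then large $\Gamma$, then large $n$, each such link thus overflows with probability at least $q=\Gamma^{-1+\eta/4}$.

Bin loads are negatively associated [18]. So the slot has no overflow with probability at most $\exp(-qn/(C+1))$. Different layer–slot pairs involve independent link choices. For large $\Gamma$, the timetable is therefore feasible with probability at most
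$$\exp\Big(-\frac{h\alpha qM}{4C(C+1)}\Big)\le\exp(-bM\Gamma^{\eta/5}).$$
A union bound over timetables proves (9).

**Step 4: all selections at once.** The algorithm knows the late routes when it chooses $V$, so we need a bound that is uniform in $V$.

Call a late type *present* if it has exactly one arrival in the block. This has some probability $\beta\le RB/\sigma_2$. Types with several arrivals contribute at most $n(RB)^2/\sigma_2=o(n)$ packets in expectation. With probability $1-o(1)$, at most $2RBn$ types are present.

Given the network, let $F(V)$ be the probability, over the late arrivals, that at most $2RBn$ types are present and that their packets and $V$ admit a feasible timetable.

Put $H=\lfloor1/\beta\rfloor$. Independently assign each late type a uniform nominal slot and at most one of $H$ groups, each group having probability $\beta$. Every group has the law of the set of present types. Let $I_i$ indicate the event defining $F(V)$ for group $i$. Then $HF(V)$ is the mean of $\sum_iI_i$ over assignments.

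Given the assignment and the early routes, the groups use disjoint late types. So the $I_i$ are independent, and each has mean at most $e^{-M}$ by (9). Jensen's inequality gives
$$\mathbb E\,e^{MHF(V)}\le\mathbb E\,e^{M\sum_iI_i}\le2^H.$$
Summing over $V$, and using (8) and Jensen's inequality again,
$$\mathbb E\max_VF(V)\le\frac{\ln(e(\sigma_1+1))}H+\frac{\ln2}M=o(1).$$

For each network, we now have a bound on the expected deliveries per block that holds for every online algorithm. It is $(1-\epsilon')M+M\max_VF(V)$, plus terms for second routes, repeated arrivals, and too many present types. Its mean over networks is $(1-\epsilon'+o(1))M$. Since $s/B\le\epsilon^2$, this is at most
$$\big((1-\epsilon')(1+\epsilon^2)+o(1)\big)Cn$$
per nominal slot.

Because $\epsilon'=\epsilon+4\epsilon^{3/2}$, this is strictly less than $1-\epsilon$ times (7) for small $\epsilon$ and suitably large $\sigma_2$ and $n$. Some fixed network therefore satisfies the same strict inequality. The two ends of the horizon contribute $O(1)$ as $T\to\infty$, which proves the theorem. ∎

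## 5 Discussion

### 5.1 Meeting the original deadlines

In two stationary settings, Theorem 1 needs no lateness at all.

**Routes with slack.** Suppose every permitted path of type $j$ has at most $d_j/(1+\delta)$ links. Then every delivered packet meets its original deadline, so the algorithm and the optimum face identical constraints.

**Spread-out deadlines.** Consider types that differ only in their deadlines, and let $\Lambda(y)$ be the total rate of those with deadline at least $y$. Suppose that $\Lambda((1+\delta)h)\ge(1-\zeta)\Lambda(h)$ for every such family and all $h\le L$.

A solution of (3) sends rate at most $\Lambda(h)$ on the family's paths of $h$ or more links. Scale it by $1-\zeta$, and reassign the longest paths to the largest deadlines. Every path of $h$ links then has a deadline of at least $(1+\delta)h$. So Theorem 1 holds with the original deadlines and with $(1-\zeta)\gamma$ in place of $\gamma$.

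### 5.2 Complexity and limitations

Once (3) is solved, Algorithm 1 runs locally. Algorithm 2 is online but centralized, and Lemma 5 proves only that its coupling exists. For Bernoulli traffic, the local guarantee of Lemma 4 costs an extra factor $1/\epsilon$ in capacity.

Slack proportional to each packet's own route is proved sufficient only for stationary traffic. For time-varying and worst-case traffic, all packets receive the same allowance $s$. The stochastic results assume known rates. The networks in Theorem 3 are very large, so particular topologies may need less capacity.

## 6 Conclusions

The capacity needed for near-optimal scheduling of independent stochastic traffic is determined by $L/(s+1)$, with leading term $2\epsilon^{-2}\ln(L/(s+1))$. Any fixed relative slack therefore removes the dependence on the network. The reason is that a link with a hard capacity can preserve Poisson traffic exactly while rarely delaying it. It remains open whether a local algorithm attains the sharp threshold for Bernoulli traffic, and whether the stack rule extends to interfering links.

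## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 2

For $a>f$ we have $\theta(a)=\prod_{i=f+1}^a\mu/i$. Hence
$$-\ln\theta(C)\ge\int_\mu^C\ln(u/\mu)\,du=-\ln Q.$$
The factors $\mu/i$ decrease, so $\theta(C+jg)\le\theta(C)^{j+1}\le Q^{j+1}$.

Let $m\ge C$. For $a>m$ we have $\theta(a)\le\rho\,\theta(a-1)$, $a-\mu>1$, and $a-f\le2(a-\mu)$. The identity $(a-\mu)\theta(a)=\mu(\theta(a-1)-\theta(a))$ gives
$$\sum_{a>m}(a-\mu)\theta(a)=\mu\theta(m),\qquad\sum_{a>m}\theta(a)\le\min\Big\{\mu,\frac\rho{1-\rho}\Big\}\theta(m).$$
Summation by parts gives
$$\sum_{a>m}(a-\mu)^2\theta(a)=\mu\Big((m+1-\mu)\theta(m)+\sum_{a>m}\theta(a)\Big)\le\mu(m+1)\theta(m).$$

The number of $j\ge0$ with $a>C+jg$ is $J(a)$. Sum these bounds over $m=C+jg$, using $C+jg+1\le2C(j+1)$. This yields
$$\Theta\le\min\Big\{\mu,\frac\rho{1-\rho}\Big\}\frac Q{1-Q},\qquad M_1\le\frac{2\mu Q}{1-Q},\qquad M_2\le\frac{8\mu CQ}{(1-Q)^2}.$$

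For (i), we get $(1-Q)(1-\Theta)\ge1-Q/(1-\rho)\ge1/2$. So $\Theta<1$, and the mean number of stored tokens is $M_1/(1-\Theta)\le4\mu Q$.

For (ii), we have $Q\le CQ\le1/11$. So $\Theta\le1/10$ and $M_2\le10\mu CQ$. ∎

### A.2 Proof of Corollary 2

We build a fractional schedule by the standard method of exponential prices [19, 20]. Let $\lambda=\ln(1+Lw)$. A link–slot pair with load $uC_\ell$ has price $\varphi(u)=(e^{\lambda u}-1)/L$. The price of a route-schedule is the sum over its pairs.

When $p$ arrives, choose $(x_{pk})_k$ with $x_p\le1$ to maximize the concave function
$$w_px_p-\sum_{\ell,t}C_\ell\int_0^{u_{\ell t}}\varphi(u)\,du,$$
where $u_{\ell t}$ is the resulting relative load. At the maximum, every route-schedule in use has price at most $w_p$. If $x_p<1$, every route-schedule of $p$ has price at least $w_p$. Since $\varphi(1)=w$, the first property ensures (1).

Let $W=\sum_pw_px_p$ and $\Phi=\sum_{\ell,t}C_\ell\varphi(u_{\ell t})$. The function $\varphi$ is convex, with $\varphi'=\lambda(\varphi+1/L)$. So packet $p$ increases $\Phi$ by at most $\lambda(w_p+1)x_p\le2\lambda w_px_p$. At the end, $\Phi\le2\lambda W$.

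Prices never fall. Each packet delivered by the optimum thus either has $x_p=1$ or uses a route-schedule whose final price is at least $w_p$. Therefore $\mathrm{OPT}\le W+\Phi\le(1+2\lambda)W$.

The fractional schedule is computed online and is a deterministic function of the adversary's input. Theorem 2(b) now gives the result. ∎
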